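\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{tabularx}
\usepackage{booktabs}
\usepackage[noadjust]{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}

\title{\LARGE \bf A Short Proof of the Average Margin Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Margin bounds are most useful when the margin may be chosen after seeing the data. Olfat and Aswani gave a bound of this kind that also involves the average margin of a classifier. Like the classical proofs, theirs applies a Rademacher bound on a dyadic grid of margins, takes a weighted union bound, and rounds to the grid. We replace this construction by one integral. The excess of the classification error over the empirical ramp loss is monotone in the slope of the ramp, and so an average over an exponentially distributed slope controls every slope at once. The complete proof imports only Hoeffding's lemma. It keeps all the constants of the original theorem, and it shows that the iterated logarithm term can be deleted.
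\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The accuracy of a margin classifier is commonly explained by bounding its expected error in terms of its margins on the training data \cite{kp,bm,kst}. Such bounds contain a threshold $\gamma$. Raising $\gamma$ lowers the complexity penalty, but it counts more training points as mistakes. The best choice depends on the sample, and so the bound needs to hold for all $\gamma$ simultaneously.

Olfat and Aswani \cite{oa} motivated their average margin regularization with such a bound. In the notation of Section~\ref{sec:setup}, their Theorem~1 says that for each $\zeta\in[0,1]$, with probability at least $1-2\delta$, all $h\in\cH$ and $\gamma\in(0,c]$ satisfy
\begin{multline}\label{eq:oa}
\cL(h)\le \zeta\,(1-J(h)/c)+(1-\zeta)\,K_\gamma(h)+4\frac{\mathcal{R}_n(\cH)}{\gamma}\\
+\sqrt{\frac{\log(\log_2\frac{4c}{\gamma})}{n}}+\sqrt{\frac{\log(1/\delta)}{2n}}.
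\end{multline}

This paper simplifies the proof of (\ref{eq:oa}) in three ways. First, and most importantly, we obtain uniformity in $\gamma$ with no grid and no union bound. The iterated logarithm then never appears. Second, we observe that the ordinary ramp loss already controls the average margin, so $\zeta$ plays no part in the probabilistic argument. Third, we prove the required estimate at a fixed margin in one pass through the sample, so that no generalization bound has to be quoted.

\subsection{Uniform Margin Bounds}

The closest earlier arguments are those of Koltchinskii and Panchenko \cite[Theorem~2]{kp} and of Kakade, Sridharan, and Tewari \cite[Theorem~2]{kst}. The latter gives the case $\zeta=0$ of (\ref{eq:oa}), and it is the proof adapted in \cite{oa}. Both use a dyadic grid and incur an iterated logarithm. So do the textbook treatment \cite[Chapter~5]{mrt} and the later relative deviation bounds of \cite{cms}. We are not aware of an earlier proof that avoids the grid, or that deletes this term while keeping the other constants.

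\subsection{Mixtures and Martingales}

Our tools have well-known precedents. Integrating an exponential moment against a prior is the method of mixtures \cite{robbins}, and averaging also takes the place of a union bound in PAC-Bayesian analysis \cite{mcallester} and in Occam's hammer \cite{bf}. Here monotonicity turns the average into a bound on a supremum. Our fixed-margin estimate is known, and its proof below is a compression of known arguments. It uses the martingale method behind McDiarmid's inequality \cite{mcdiarmid} and the exchange of two functions behind the contraction inequality \cite{lt,mz}. These are applied to a potential of the random playout type from online learning \cite{rss}.

\subsection{Outline}

Section~\ref{sec:setup} fixes notation and states the one result that we import. Section~\ref{sec:proof} states and proves the bound, and Section~\ref{sec:compare} compares the argument with earlier ones.

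\section{NOTATION AND SETUP}\label{sec:setup}

Let $(x,y),(x_1,y_1),\ldots,(x_n,y_n)$ be independent draws from a distribution on $\mathbb{R}^d\times\{+1,-1\}$. Let $\cH$ be a nonempty family of measurable functions $h:\mathbb{R}^d\to[-c,c]$, where $c>0$. As usual, suprema over $\cH$ are taken to be measurable. The classification error, the fraction of $\gamma$-margin mistakes, and the average margin are
\begin{align*}
\cL(h)&=\mathbb{P}\big(y\ne\mathrm{sign}(h(x))\big),\\
K_\gamma(h)&=\textstyle\frac1n\sum_{i=1}^n\mathbf{1}(y_ih(x_i)\le\gamma),\\
J(h)&=\textstyle\frac1n\sum_{i=1}^n y_ih(x_i).
\end{align*}
With uniform random signs $\sigma_1,\ldots,\sigma_n$, independent of each other and of the data, the Rademacher complexity is
\[
R=\mathcal{R}_n(\cH)=\E\sup_{h\in\cH}\textstyle\frac1n\sum_{i=1}^n\sigma_ih(x_i)\ \ge 0.
\]
This is the normalization of \cite{kst}. Those of \cite{kp,bm} are at least as large, so our result holds for them too.

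The \emph{ramp loss} is $\phi(u)=\min\{1,\max\{0,1-u\}\}$. It is $1$-Lipschitz and nonincreasing, takes values in $[0,1]$, and equals $1$ for $u\le0$. In particular, $\phi(\lambda u)$ is nonincreasing in the \emph{slope} $\lambda>0$ for every real $u$, and
\begin{equation}\label{eq:dom}
\cL(h)\le\E\,\phi(\lambda yh(x)).
\end{equation}

We import only Hoeffding's lemma \cite{hoeffding}: if a random variable $V$ takes values in an interval of length $1$, then $\E e^{\theta V}\le e^{\theta\E V+\theta^2/8}$ for all real $\theta$.

\section{A NEW PROOF}\label{sec:proof}

The proof follows a single random function of the slope $\lambda=1/\gamma$, namely
\begin{equation}\label{eq:Z}
Z(\lambda)=\sup_{h\in\cH}\sum_{i=1}^n\big(\cL(h)-\phi(\lambda y_ih(x_i))\big).
\end{equation}
It matters that the empirical ramp loss is compared with $\cL(h)$ itself, and not with its own expectation. Since $\cL(h)$ does not depend on $\lambda$, \emph{the function $Z$ is nondecreasing}. A large value at one slope therefore persists at all larger slopes, where an average will detect it.

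\subsection{Average Margin Generalization Bound}

The following theorem implies (\ref{eq:oa}), because it omits a positive term from the right side and changes nothing else in the inequality.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-2\delta$,
\begin{multline}\label{eq:main}
\cL(h)\le \zeta\,(1-J(h)/c)+(1-\zeta)\,K_\gamma(h)\\
+4\frac{\mathcal{R}_n(\cH)}{\gamma}+\sqrt{\frac{\log(1/\delta)}{2n}}
\end{multline}
holds simultaneously for all $h\in\cH$, $\gamma\in(0,c]$, and $\zeta\in[0,1]$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\sqrt{\log(1/\delta)/(2n)}$, $\theta=4\varepsilon$, and $b=2\theta nR$.

\emph{Step 1: One slope.} We first show that for each $\lambda>0$,
\begin{equation}\label{eq:one}
\E e^{\theta Z(\lambda)}\le e^{b\lambda+n\theta^2/8}.
\end{equation}
Write $\phi_i(h)=\phi(\lambda y_ih(x_i))$, and let $\cF_k$ be generated by the first $k$ observations. For $0\le k\le n$ define
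\[
S_k(h)=\sum_{i\le k}\big(\cL(h)-\phi_i(h)\big)+\sum_{i>k}2\lambda\sigma_ih(x_i)
\]
and $M_k=\E[\sup_hS_k(h)\mid\cF_k]$. Then $M_0=2\lambda nR$ and $M_n=Z(\lambda)$.

Fix $k\ge1$. Let $2A(h)$ be the sum of the terms with $i\ne k$, which are the same in $S_k(h)$ and $S_{k-1}(h)$. Let $\E_k$ average over $(x_k,y_k,\sigma_k)$ only, so that it treats $A$ as fixed. Then
\begin{align*}
&\E_k\sup_hS_k(h)\\
&\quad\le\sup_g\big(A(g)+\cL(g)\big)+\E_k\sup_h\big(A(h)-\phi_k(h)\big)\\
&\quad\le\E_k\sup_{g,h}\big(A(g)+A(h)+\phi_k(g)-\phi_k(h)\big)\\
&\quad\le\E_k\sup_{g,h}\big(A(g)+A(h)+\lambda g(x_k)-\lambda h(x_k)\big)\\
&\quad=\E_k\sup_hS_{k-1}(h).
\end{align*}
The first inequality splits the supremum, and the second uses (\ref{eq:dom}) and $\sup\E\le\E\sup$. The third uses $\phi_k(g)-\phi_k(h)\le\lambda|g(x_k)-h(x_k)|$, where the absolute value can be dropped because $g$ and $h$ may be exchanged. The equality is the average over $\sigma_k=\pm1$.

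Hence $\E[M_k\mid\cF_{k-1}]\le M_{k-1}$. Changing $(x_k,y_k)$ moves every $S_k(h)$, and thus $M_k$, by at most $1$. So Hoeffding's lemma gives $\E[e^{\theta M_k}\mid\cF_{k-1}]\le e^{\theta M_{k-1}+\theta^2/8}$, and iterating proves (\ref{eq:one}).

\emph{Step 2: All slopes.} Suppose $b>0$. Since $Z$ is nondecreasing,
\begin{align*}
e^{\theta Z(\lambda)-2b\lambda}
&=e^{\theta Z(\lambda)}\int_\lambda^\infty 2b\,e^{-2bs}\,ds\\
&\le\int_0^\infty 2b\,e^{\theta Z(s)-2bs}\,ds.
\end{align*}
The last integral does not depend on $\lambda$. We take its expectation, using (\ref{eq:one}) and $\int_0^\infty2b\,e^{-bs}\,ds=2$, to get
\begin{equation}\label{eq:all}
\E\sup_{\lambda>0}e^{\theta(Z(\lambda)-4\lambda nR)}\le2e^{n\theta^2/8}.
\end{equation}
If $b=0$, then (\ref{eq:all}) follows from (\ref{eq:one}) by monotone convergence as $\lambda\to\infty$. By Markov's inequality, the supremum in (\ref{eq:all}) exceeds $e^{\theta n\varepsilon}$ with probability at most $2e^{n\theta^2/8-\theta n\varepsilon}=2e^{-2n\varepsilon^2}=2\delta$. Outside this event $Z(\lambda)\le4\lambda nR+n\varepsilon$ for every $\lambda>0$, which says that
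\begin{equation}\label{eq:ramp}
\cL(h)\le\frac1n\sum_{i=1}^n\phi\Big(\frac{y_ih(x_i)}{\gamma}\Big)+\frac{4R}{\gamma}+\varepsilon
\end{equation}
for all $h\in\cH$ and $\gamma>0$.

\emph{Step 3: The average margin.} For $u\le c$ and $0<\gamma\le c$,
\[
\phi(u/\gamma)\le\phi(u/c)\le1-u/c,\qquad\phi(u/\gamma)\le\mathbf{1}(u\le\gamma).
\]
So the sample average in (\ref{eq:ramp}) is at most both $1-J(h)/c$ and $K_\gamma(h)$. It is therefore at most each of their convex combinations, which gives (\ref{eq:main}).
\end{proof}

\subsection{Interpretation of the Constants}

Step 2 amounts to drawing the slope from an exponential distribution whose rate is twice the growth rate $b$ in (\ref{eq:one}). This one choice produces both the factor $4$ and the failure probability $2\delta$. Using the rate $pb$ instead, for a fixed $p>1$, the same lines give (\ref{eq:main}) with complexity term $2pR/\gamma$ and failure probability at most $p\delta/(p-1)$.

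\section{COMPARISON WITH EARLIER PROOFS}\label{sec:compare}

\begin{table}[t]
\caption{Ingredients of the Two Proofs}
\label{tab:compare}
\centering
\small
\begin{tabularx}{\linewidth}{l>{\raggedright\arraybackslash}Xl}
\toprule
 & Proof in \cite{oa}, following \cite{kp,kst} & This proof\\
\midrule
Rests on & McDiarmid's inequality, symmetrization, contraction & Hoeffding's lemma\\
\addlinespace
Loss & A mixture for each $\zeta$ & The ramp\\
\addlinespace
All margins & Grid, confidence weights, union bound, rounding & One integral\\
\addlinespace
$\log\log$ term & Present & Absent\\
\bottomrule
\end{tabularx}
\end{table}

Table~\ref{tab:compare} lists what each argument uses. The proof in \cite{oa} quotes its fixed-margin estimate from \cite{bm}, so we compare that stage separately from the rest.

\subsection{A Fixed Margin}

The usual derivation has three parts. McDiarmid's inequality gives concentration, symmetrization with a second sample introduces the random signs, and contraction removes the loss. The first and third parts each need an induction over the sample. Step 1 has one induction and no second sample. A reader who takes the three standard tools for granted can skip Step 1, because they give (\ref{eq:one}) when McDiarmid's inequality is used in its exponential moment form. On that footing, the whole proof consists of Steps 2 and 3.

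\subsection{All Margins}

In \cite{oa}, the fixed-margin estimate is applied to the mixed loss $\zeta(1-u/c)+(1-\zeta)\phi(u/\gamma)$ at the margins $c/2^k$, with failure probabilities $\delta/(k+1)^2$. These probabilities are summed, and a general $\gamma$ is rounded to the grid. The effect of rounding is then estimated separately for the empirical, complexity, and confidence terms. One could shorten this by using Step 3 together with the ramp loss argument of \cite{kp,kst}. That removes the mixed loss, but it keeps every operation involving the grid. Step 2 removes those as well.

Working with the ramp also avoids a small technical issue. The mixed loss ranges over $[0,1+\zeta]$ on $[-c,c]$, so a direct use of bounded differences multiplies the confidence term by $1+\zeta$. To reach the constant in (\ref{eq:oa}) by that route, one should first truncate the loss at $1$, as is done in \cite{kp}.

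\section{CONCLUSION}\label{sec:conclusion}

We have derived the average margin bound of Olfat and Aswani from Hoeffding's lemma, one induction, and one integral. The resulting inequality has no iterated logarithm, and it holds on a single event for all values of $\zeta$.

Step 2 uses only that $Z$ is monotone and that its logarithmic moment generating function grows at most linearly in the slope. One direction for further work is to see whether the same device can replace the grid in relative deviation bounds such as those of \cite{cms}. Another is to allow the empirical Rademacher complexity in place of $R$. This does not follow directly from our argument, because the rate of the exponential distribution would then depend on the sample.

\end{document}
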